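# TANGENTIAL DIRICHLET CONTROL OF STOKES FLOWS ON CURVED DOMAINS: THE LIMIT OF POLYHEDRAL APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Stokes flow in a bounded $C^3$ domain of $\mathbb R^2$ or $\mathbb R^3$, convex or not, is controlled by the tangential velocity of the wall. The cost is quadratic and includes the viscous dissipation and the $L^2$ norm of the control. The domain is replaced by inscribed polyhedra with shape regular faces of diameter at most $h$. We prove that the polyhedral optimal control lies within $O(h)$, in $L^2$ of the boundary, of the solution of a different problem on the curved domain. That problem contains a friction tensor given explicitly by the dihedral angles. The true optimal control $\bar u$ is therefore not recovered unless $W\bar u=0$, where $W$ is the Weingarten map. In three dimensions the limit depends on the mesh. Every limit tensor satisfies $Q\ge\pm W$, and if the Gauss curvature is nonzero almost everywhere, the limit tensors are weakly* dense among the bounded symmetric tangential tensors with this property. Subtracting the friction from the polyhedral cost restores convergence to $\bar u$ with order $h$.

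**Key words.** Dirichlet control, Stokes equations, slip condition, Babuška paradox, error estimates

**AMS subject classifications.** 49J20, 76D55, 35B25

## 1. Introduction.

This paper deals with a Dirichlet control problem (P) on a curved domain $\Omega$, and with the problems (P$_h$) posed on inscribed polygons or polyhedra $\Omega_h$. For a scalar equation, an $L^2$ control cost and a convex plane domain, Casas and Sokolowski [9] proved that the optimal controls differ by $O(h)$. Their analysis uses two geometric facts: the tangents and normals of $\partial\Omega_h$ converge uniformly, and the transfer of functions from $\partial\Omega_h$ to $\partial\Omega$ is uniformly bounded in $H^{1/2}$. We ask what happens when these two objects belong to the problem itself, so that the control is a tangent vector field measured in an $H^{1/2}$ norm. This is the case of a fluid driven by a sliding wall, when one pays for the power supplied.

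We find that the order $h$ persists, but the limit changes. An edge $e$ with dihedral angle $\pi-\theta_e$ acts as a friction of strength $2|\theta_e|$ on the velocity component that crosses it. Convex and re-entrant edges do not cancel. We assume a $C^3$ boundary and shape regular meshes, and impose no bounds on the control. As in [9], the problems (P$_h$) are infinite dimensional.

Tangential Stokes control on a fixed polygon is studied in [15], and control in the energy space in [16]. The paradox found in [8] for the problem of [9] concerns the rate of convergence, not the limit. The effect studied here belongs to the family of the Babuška plate paradox [2, 3, 14], which is known to affect slip conditions [12, 21]. In the plane, such limits were analyzed by Maz'ya and Nazarov [18] for plates, including plates with holes, and by Nazarov and Olyushin [20] for the Lamé system. We do not claim the planar phenomenon as new.

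The usual explanation is the identity
$$2\int_\Omega|Dy|^2=\int_\Omega|\operatorname{curl}y|^2-2\int_{\partial\Omega}Wy\cdot y$$
for solenoidal tangential fields, whose last term is absent on a polyhedron; cf. [17, Chapter 3]. It suggests the friction tensor $W$. We shall see that this is correct only when the re-entrant edges are asymptotically negligible, which can fail even for a ball. For general rough walls, friction laws are obtained by compactness in [6], and they are computed for periodic walls in [7]. To our knowledge, the limit for nonconvex triangulated surfaces, the set of possible limits, and the operator norm estimate of order $h$ have not been obtained before.

The paper is organized as follows. Problem (P) and its versions with friction are introduced in §2. In §3 we define (P$_h$) and the friction tensor of a mesh, and we determine the limits of these tensors. The main estimate, which concerns the Stokes system with slip, is proved in §4, together with the convergence of the controls. The error estimates and the corrected problem are in §5.

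## 2. Control Problem (P).

Write $Dy=\frac12(\nabla y+\nabla y^T)$. We consider

$$\text{(P)}\left\{\begin{array}{l}\min J(u)=\displaystyle\frac12\int_\Omega|y_u-y^*|^2dx+\frac N2\Big(2\int_\Omega|Dy_u|^2dx+\alpha\int_\Gamma|u|^2d\sigma\Big)\\[2mm] \text{subject to } u\in H^{1/2}(\Gamma),\quad u\cdot\nu=0\ \text{ on }\Gamma,\end{array}\right.$$

where $y_u\in H^1(\Omega)$ is the velocity in
$$-\Delta y+\nabla p=0,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma. \tag{2.1}$$
Spaces of scalar, vector and matrix fields are denoted alike. The next assumption is always in force.

**(A1)** $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded, open and connected, with boundary $\Gamma$ of class $C^3$. Also $N>0$, $\alpha>0$ and $y^*\in L^2(\mathbb R^d)$.

Let $b$ be the signed distance to $\Gamma$, negative in $\Omega$. Near $\Gamma$ we set $\nu=\nabla b$ and $g(x)=x-b(x)\nu(x)$. The Weingarten map is $W=\nabla\nu|_\Gamma$.

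A *friction tensor* is a field $Q\in L^\infty(\Gamma)$ of symmetric nonnegative matrices. Problem (P$_Q$) is obtained by adding $N\int_\Gamma Qu\cdot u\,d\sigma$ to $J$, so that (P) is (P$_0$). Put
$$V=\{v\in H^1(\Omega):\operatorname{div}v=0,\ v\cdot\nu=0\text{ on }\Gamma\},$$
$$a_Q(y,v)=2\int_\Omega Dy:Dv\,dx+\int_\Gamma(\alpha y+2Qy)\cdot v\,d\sigma .$$
This form is coercive by Korn's inequality. Let $H=L^2(\mathbb R^d)\times L^2(\Gamma)$ and $\iota v=(1_\Omega v,v|_\Gamma)$. For $F=(f,\gamma)\in H$, the Stokes problem with Navier slip is
$$y\in V,\qquad a_Q(y,v)=(F,\iota v)\quad\forall v\in V. \tag{2.2}$$
The operator $G_QF=\iota y$ is self-adjoint and nonnegative on $H$, and
$$(G_QF,F)=2(F,\iota v)-a_Q(v,v)+a_Q(y-v,y-v)\quad\forall v\in V. \tag{2.3}$$
Replacing $V$ by $V^D=V\cap H_0^1(\Omega)$ gives the no-slip operator $G^D$, which does not depend on $Q$. Finally, let $E(f,\gamma)=(f,0)$ and $F^*=(y^*,0)$.

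**THEOREM 2.1.** *Problem* (P$_Q$) *has a unique solution $\bar u_Q$. Its state satisfies*
$$\iota\bar y_Q=\mathcal F(G_Q-G^D),\qquad\text{where }\ \mathcal F(K)=K(N+EKE)^{-1}F^*. \tag{2.4}$$
*The map $\mathcal F$ is Lipschitz on bounded sets of nonnegative self-adjoint operators.*

*Proof.* The states form the $a_Q$-orthogonal complement $\mathcal S$ of $V^D$ in $V$. The cost is strictly convex and coercive on $\mathcal S$, and its minimizer is characterized by
$$Na_Q(\bar y_Q,v)=\int_\Omega(y^*-\bar y_Q)\cdot v\,dx\quad\forall v\in\mathcal S. \tag{2.5}$$
By orthogonality, the solution operator of (2.2) with $\mathcal S$ in place of $V$ is $K=G_Q-G^D\ge0$. Thus $\iota\bar y_Q=K\zeta$ with $N\zeta=F^*-E\iota\bar y_Q$. Since $E\zeta=\zeta$, we get $(N+EKE)\zeta=F^*$. The last assertion follows from $\|(N+EKE)^{-1}\|\le1/N$. □

We write $\bar u=\bar u_0$, $\bar y=\bar y_0$ and $S(y,p)=2Dy-pI$. We use the classical regularity theorem for the slip problem [1, 4]: if $Q=0$ and $\gamma\in H^{1/2}(\Gamma)$, the solution of (2.2) and its pressure of mean zero satisfy
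$$\|y\|_{H^2(\Omega)}+\|p\|_{H^1(\Omega)}\le C\big(\|f\|_{L^2}+\|\gamma\|_{H^{1/2}(\Gamma)}\big). \tag{2.6}$$
In this case $-\operatorname{div}S(y,p)=f$, and $S(y,p)\nu+\alpha y-\gamma$ is normal to $\Gamma$.

Friction tensors will be compared in the norm
$$\|Q\|_*=\sup\Big\{\int_\Gamma Q:\Psi\,d\sigma:\ \|\Psi\|_{W^{1,1}(\Gamma)}\le1\Big\}.$$
Since $W^{1,1}(\Gamma)$ is compactly embedded in $L^1(\Gamma)$, weak* convergence of a sequence in $L^\infty(\Gamma)$ implies convergence in this norm.

**LEMMA 2.2.** *With constants depending on $L^\infty$ bounds for $Q$ and $Q'$, the solution of (2.2) satisfies $\|y\|_{H^1(\Gamma)}\le C\|F\|$, and*
$$\|G_Q-G_{Q'}\|\le C\|Q-Q'\|_*. \tag{2.7}$$
*If $Q=0$ and $\gamma\in H^{1/2}(\Gamma)$, then also*
$$\|\nabla y\|_{L^2(\Gamma)}+\|p\|_{L^2(\Gamma)}\le C\|F\|. \tag{2.8}$$

*Proof.* Let $Q=0$ and $f=0$. The map $\gamma\mapsto(y|_\Gamma,S(y,p)\nu)$ is bounded from $H^{-1/2}$ to $H^{1/2}\times H^{-1/2}$ by the energy estimate, and from $H^{1/2}$ to $H^{3/2}\times H^{1/2}$ by (2.6). By interpolation it is bounded from $L^2(\Gamma)$ to $H^1(\Gamma)\times L^2(\Gamma)$. The contribution of $f$ is covered by (2.6). For an orthonormal tangent frame $\{\tau_i\}$,
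$$\nu\cdot\partial_\nu y=-\sum_i\tau_i\cdot\partial_{\tau_i}y,\qquad \tau_i\cdot\partial_\nu y=\tau_i\cdot S\nu-\nu\cdot\partial_{\tau_i}y,\qquad p=2\nu\cdot\partial_\nu y-\nu\cdot S\nu,$$
which gives (2.8). For general $Q$, the $H^1(\Gamma)$ bound follows by taking $\gamma-2Qy$ as datum. If $y'$ is the solution for $Q'$, then
$$((G_Q-G_{Q'})F,F)=2\int_\Gamma(Q'-Q)y\cdot y'\,d\sigma,\qquad\|y\otimes y'\|_{W^{1,1}(\Gamma)}\le C\|F\|^2.$$
Self-adjointness gives (2.7). □

## 3. Control Problem (P$_h$).

The meshes satisfy the following assumption, which allows grading.

**(A2)** $\Gamma_h$ is a conforming union of $(d-1)$-simplices $T$, called faces, with vertices on $\Gamma$ and diameters $h_T\le h$. The map $g_h=g|_{\Gamma_h}$ is a bijection onto $\Gamma$. For some $c_0>0$ independent of $h$, the inradius of $T$ is at least $c_0h_T$, and $h_T\ge c_0h_{T'}$ whenever $T\cap T'\ne\emptyset$.

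From now on $h$ is small, and constants may depend on $c_0$ but not otherwise on the mesh. Let $\Omega_h$ be the polyhedron delimited by $\Gamma_h$, and let $\nu_h$ be its outward normal, equal to $\nu_T$ on $T$. The standard interpolation estimates [13, §4] give
$$|b|\le Ch_T^2,\qquad|\nu-\nu_T|\le Ch_T\quad\text{on }T, \tag{3.1}$$
and the surface Jacobian $j_h$ of $g_h^{-1}$ is $1+O(h^2)$.

With a fixed cutoff $\chi$ equal to 1 near 0, the map $\Phi_h=\mathrm{id}+\chi(b)(g_h^{-1}\circ g-g)$ sends $\Omega$ onto $\Omega_h$. It satisfies $|\Phi_h-\mathrm{id}|\le Ch^2$ and $|\nabla\Phi_h-I|\le Ch$. Hence the extension, trace and Korn inequalities, and the inf-sup condition for the divergence on $H_0^1(\Omega_h)$, hold uniformly in $h$.

Problem (P$_h$) is (P) with $\Omega,\Gamma,\nu$ replaced by $\Omega_h,\Gamma_h,\nu_h$. The same replacement in $V$ and $a_0$ defines $V_h$ and $a_h$. With $\iota_hv=(1_{\Omega_h}v,\,v\circ g_h^{-1})\in H$ we obtain operators $G_h$ and $G_h^D$ on $H$. As in Theorem 2.1, (P$_h$) has a unique solution $\bar u_h$, and
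$$\iota_h\bar y_h=\mathcal F(G_h-G_h^D). \tag{3.2}$$

Let $\Sigma_t=\{|b|<t\}$. Integration along normals gives, for $v\in H^1(\mathbb R^d)$ and small $t$,
$$\|v\|^2_{L^2(\Sigma_t)}\le C\big(t\|v\|^2_{L^2(\Gamma)}+t^2\|\nabla v\|_{L^2}^2\big),\qquad\|\iota_hv-\iota v\|\le Ch\|v\|_{H^1}. \tag{3.3}$$

**LEMMA 3.1.** $\|G_h^D-G^D\|\le Ch$.

*Proof.* For $v\in V^D$, the divergence of $v\circ\Phi_h^{-1}$ has $L^2$ norm at most $Ch\|v\|_{H^1}$. Remove it by a field of the same size in $H_0^1(\Omega_h)$. The resulting field $v_h$ satisfies $\|\iota_hv_h-\iota v\|\le Ch\|v\|_{H^1}$ and $|a_h(v_h,v_h)-a_0(v,v)|\le Ch\|v\|_{H^1}^2$. The construction also works from $\Omega_h$ to $\Omega$. The no-slip version of (2.3) then gives $|((G_h^D-G^D)F,F)|\le Ch\|F\|^2$. □

We call the $(d-2)$-simplices $e$ of the mesh *edges*. If $d=2$ they are points, $|e|=1$, and $\int_e$ means evaluation. For $e=T\cap T'$ we use the following notation:

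- $h_e=\max\{h_T,h_{T'}\}$, and $x_e$ is a vertex of $e$.
- $\pi-\theta_e$ is the interior dihedral angle. By (3.1), $|\theta_e|\le Ch_e$.
- $\nu_e$ is the unit bisector of $\nu_T$ and $\nu_{T'}$.
- $n_e$ is a unit vector orthogonal to $e$ and $\nu_e$.

The friction tensor of the mesh is
$$Q_h|_T=\frac1{2|T|}\sum_{e\subset\partial T}|\theta_e|\,|e|\;n_e\otimes n_e. \tag{3.4}$$
It is uniformly bounded. We write $Q_h$ for $Q_h\circ g_h^{-1}$ as well. Let
$$\mathcal Q=\{Q\in L^\infty(\Gamma):\ Q=Q^T,\ \ Q\nu=0,\ \ Q+W\ge0,\ \ Q-W\ge0\}.$$

**THEOREM 3.2.** *Every weak\* limit of a sequence $Q_h$, $h\to0$, belongs to $\mathcal Q$. It equals $W$ if and only if $\sum_{\theta_e<0}|\theta_e||e|\to0$. If $d=2$ and $W=\kappa\,\tau\otimes\tau$, then $\|Q_h-|\kappa|\,\tau\otimes\tau\|_*\le Ch$.*

*Proof.* Define $W_h$ by (3.4) with $\theta_e$ in place of $|\theta_e|$. This is a discrete curvature tensor of the kind studied in [11], and we check that it converges weakly* to $W$. For $\varphi\in C^1(\mathbb R^d)$, apply the divergence theorem on each face to $\varphi(\nu-\nu_T)$. If $n_e$ points from $T$ to $T'$, the two outer conormals at $e$ are $\pm n_e+O(h_e)$, and $\nu_{T'}-\nu_T=2\sin(\theta_e/2)n_e$. Summing and using (3.1), we get
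$$\int_\Gamma\varphi W\,d\sigma=\sum_e\theta_e\,n_e\otimes n_e\int_e\varphi+O(h)=\int_{\Gamma_h}\varphi W_h\,d\sigma_h+O(h).$$
The first two assertions follow, since $Q_h\pm W_h\ge0$, $Q_h\nu=O(h)$ and $\int_{\Gamma_h}\operatorname{tr}(Q_h-W_h)=2\sum_{\theta_e<0}|\theta_e||e|$.

If $d=2$, Taylor's formula gives $\theta_e=\frac12\kappa(x_e)(|T|+|T'|)+O(h_e^2)$. Up to $Ch\|\Psi\|_{W^{1,1}}$, the integral $\int_\Gamma Q_h:\Psi$ is therefore the trapezoidal rule for $\int_\Gamma|\kappa|\,\Psi\tau\cdot\tau$. The error of that rule obeys the same bound. □

For $d=3$ we compute the limit for a class of meshes that includes uniform refinements. Fix a triangulated polyhedral surface and a bi-Lipschitz map $\Theta$ from it onto $\Gamma$, of class $C^2$ on each closed triangle. Identify each of these coarse triangles affinely with $\{\xi_1,\xi_2\ge0,\ \xi_1+\xi_2\le1\}$. Choose for it pairwise independent $k_1,k_2,k_3\in\mathbb Z^2$ with zero sum, and cut it along the lines $l\,k_i\cdot\xi\in\mathbb Z$, where $l$ is a large integer.

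The interior pieces are triangles. Each piece touching a coarse edge is triangulated by joining its barycenter to all nodes on its boundary, including those coming from the other side. Let $\Theta_l$ be the piecewise affine interpolant of $\Theta$, and let $\Gamma_h$ be its image. We call this a *three-direction family*.

By periodicity, only finitely many shapes occur after dilation by $l$. Hence the faces are shape regular, with diameters comparable to $1/l$. The map $g\circ\Theta_l-\Theta$ has Lipschitz constant $O(1/l)$. Thus $g\circ\Theta_l$ is injective, and it is onto by invariance of domain. So (A2) holds for large $l$.

At almost every point of $\Gamma$, the images of the three families of lines have unit normals $n_1,n_2,n_3$ in the tangent plane. The matrices $n_i\otimes n_i$ form a basis of the symmetric tangential matrices.

**THEOREM 3.3.** *Let $d=3$.*

*(i) A three-direction family satisfies $\|Q_h-Q\|_*\le Ch$, with $C$ depending on the family, where*
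$$Q=\sum_{i=1}^3|c_i|\,n_i\otimes n_i\qquad\text{and}\qquad W=\sum_{i=1}^3c_i\,n_i\otimes n_i. \tag{3.5}$$

*(ii) If the Gauss curvature of $\Gamma$ is nonzero almost everywhere, every element of $\mathcal Q$ is the weak\* limit of a sequence of tensors (3.5).*

*Proof.* (i) Take an edge $e$ at distance at least $Ch$ from the images of the coarse edges. Over its tangent plane at $x_e$, the surface $\Gamma$ is the graph of $-\frac12Wx\cdot x+O(|x|^3)$. Up to $O(h^2)$, the four vertices of the faces at $e$ project onto nodes of a plane mesh formed by three families of equidistant lines with normals $n_i$.

On this mesh the interpolant of $\frac12(n_i\cdot x)^2$ depends only on $n_i\cdot x$. Its slope jumps by the line spacing across edges normal to $n_i$, and it has no jump across the others. If $e$ belongs to the $i$th family, it follows that
$$\theta_e=2c_i|T|/|e|+O(h^2).$$
Hence $Q_h=Q+O(h)$ outside a strip of width $Ch$ around the coarse edges. The integral of $|\Psi|$ over this strip is at most $Ch\|\Psi\|_{W^{1,1}}$.

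(ii) Fix $Q\in\mathcal Q$ and work first in a tangent plane where $W$ is invertible. A line through $Q(x)$ in a traceless direction meets $\{M:M\pm W\ge0\}$ in a compact segment. At an endpoint $M$, one of $M^\pm=\frac12(M\pm W)$ is singular. Suppose $M^-=t_3\,n_3\otimes n_3$; the other case is symmetric.

We can write $M^+=t_1\,n_1\otimes n_1+t_2\,n_2\otimes n_2$ with $t_i\ge0$ and $n_1,n_2,n_3$ pairwise independent. If $M^+$ is definite, take $n_1,n_2$ parallel to the images under $(M^+)^{1/2}$ of a generic orthonormal basis. Otherwise take $t_2=0$, and note that $n_1$ is not parallel to $n_3$ because $W=M^+-M^-$ is invertible. So $M=M^++M^-$ has the form (3.5). Consequently $Q(x)=tM_1+(1-t)M_2$, where $t\in[0,1]$ and $M_1,M_2$ have the form (3.5) and the same trace as $Q(x)$.

Expression (3.5) is continuous in $W$ and in the three distinct directions. Rational directions are dense, and any three distinct ones have integer representatives with zero sum. Fix $\varepsilon>0$ and subdivide the coarse triangles dyadically. By Lebesgue's theorem, almost every $x$ lies in the image $\Delta$ of a dyadic triangle with these properties:

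- The diameter of $\Delta$ and the mean of $|Q-Q(x)|$ on $\Delta$ are less than $\varepsilon$.
- Two integer triples produce fields (3.5) that are within $\varepsilon$ of $M_1$ and $M_2$ on $\Delta$.

Finitely many nonoverlapping such sets cover $\Gamma$ up to area $\varepsilon$. Subdivide each of them further, and use the first triple on a fraction of its area within $\varepsilon$ of $t$, and the second on the rest. Use uniform refinement elsewhere. Passing to a common dyadic level gives a three-direction family. Its tensor $Q^\varepsilon$ is bounded independently of $\varepsilon$, and $\int_\Gamma(Q^\varepsilon-Q):\Psi=O(\varepsilon)$ for every Lipschitz $\Psi$. □

**Remark 3.4.** On the unit sphere $W=P:=I-\nu\otimes\nu$. For faces with angles $A_1,A_2,A_3$ one finds $c_1=\cos A_1/(\sin A_2\sin A_3)$, and cyclically. So $Q=W$ exactly where the limiting triangles are not obtuse. For the angles $120^\circ,30^\circ,30^\circ$ we get $Q=P+4\,n_1\otimes n_1$.

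## 4. Convergence Analysis.

We first compare the slip problems. Navier friction $\alpha$ on the polyhedron behaves like friction $\alpha+2Q_h$ on the curved wall.

**THEOREM 4.1.** *Under* (A1) *and* (A2),
$$\|G_h-G_{Q_h}\|_{\mathcal L(H)}\le Ch. \tag{4.1}$$

The proof uses correctors, in the spirit of [10]. We smooth the solution on $\Omega$, insert a corner flow along every edge, and compute the energy up to $O(h)$. For pairs in $H^1(\Omega_h)\times L^2(\Omega_h)$ put
$$\mathcal A((y,p),(v,q))=a_h(y,v)-\int_{\Omega_h}(p\operatorname{div}v+q\operatorname{div}y)\,dx,$$
$$\mathcal B((y,p),(v,q))=\mathcal A((y,p),(v,q))+2\int_{\Gamma_h}Q_hy\cdot v\,d\sigma_h .$$
Let $\mathcal X_h$ be the subspace where $v\cdot\nu_h=0$ on $\Gamma_h$ and $\int_{\Omega_h} q=0$, with the product norm. We fix $F=(f,\gamma)$ with $\|F\|=1$.

**LEMMA 4.2.** *There is a pair $X_0=(w,p)$, with $w$ Lipschitz and $w\cdot\nu=0$ on $\Gamma$, such that, with $m_e=\|w\|_{W^{1,\infty}(B(x_e,4h))}$,*
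$$\sum_eh_e^{d-1}m_e^2\le C,\qquad\|p\|^2_{L^2(\Sigma_{5h})}\le Ch, \tag{4.2}$$
$$|\mathcal B(X_0,(v,q))-(F,\iota_hv)|\le Ch^{1/2}\|(v,q)\|\quad\forall(v,q)\in\mathcal X_h, \tag{4.3}$$
$$2(F,\iota_hw)-\mathcal B(X_0,X_0)=(G_{Q_h}F,F)+O(h). \tag{4.4}$$

*Proof. Step 1. Smoothing the datum.* Let $y$ solve (2.2) with $Q=Q_h$, and put $\tilde\gamma=\gamma-2Q_hy$. Mollification on $\Gamma$ at scale $h$ gives $\gamma_1$ with
$$\|\gamma_1\|_{L^2}+h^{1/2}\|\gamma_1\|_{H^{1/2}}+h^{-1/2}\|\gamma_1-\tilde\gamma\|_{H^{-1/2}}\le C.$$
Let $(y_1,p)$ solve (2.2) with $Q=0$ and data $(f,\gamma_1)$. Then $\|y_1-y\|_{H^1(\Omega)}\le Ch^{1/2}$. Extend $y_1$ and $p$ to $\mathbb R^d$ by Stein's operator. From (2.6), (2.8) and (3.3),
$$\|y_1\|_{H^2}+\|p\|_{H^1}\le Ch^{-1/2},\qquad\|y_1\|^2_{H^1(\Sigma_t)}+\|p\|^2_{L^2(\Sigma_t)}\le Ct\quad(t\le5h). \tag{4.5}$$

On $\Gamma$ we have $S(y_1,p)\nu+\alpha y_1=\gamma_1+\mu\nu$, with $\|\mu\|_{L^2(\Gamma)}\le C$. Apply Green's formula in $\Omega$, and pass to $\Omega_h$ by (3.3) and by (4.5) with $t=Ch^2$. For all $v\in H^1(\mathbb R^d)$ and $q\in L^2(\Omega_h)$ this gives
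$$\mathcal B((y_1,p),(v,q))-(F,\iota_hv)=\int_\Gamma(\gamma_0+\mu\nu)\cdot v\,d\sigma+O(h)\big(\|v\|_{H^1}+\|q\|_{L^2}\big). \tag{4.6}$$
Here $\gamma_0=\gamma_1-\tilde\gamma+2Q_h(y_1-y)$ is $O(1)$ in $L^2(\Gamma)$ and $O(h^{1/2})$ in $H^{-1/2}(\Gamma)$. The same change of domain and (2.3) give
$$2(F,\iota_hy_1)-\mathcal B((y_1,p),(y_1,p))=(G_{Q_h}F,F)+O(h). \tag{4.7}$$

*Step 2. Smoothing the velocity.* Let $w_0$ be the convolution of $y_1$ with an even mollifier supported in $B(0,h)$, and set
$$w=w_0-(1-|b|/h)_+(w_0\cdot\nu)\nu .$$
For $x\in\Gamma$ let $m(x)=h^{-d/2}\|y_1\|_{H^1(B(x,5h))}$. Since $y_1\cdot\nu=0$ on $\Gamma$, Poincaré's inequality gives
$$|w_0|+|\nabla w_0|+h^{-1}|w_0\cdot\nu|\le Cm(x)\quad\text{on }B(x,4h).$$
In particular $m_e\le Cm(x_e)$. A ball of radius $Ch$ meets $\Gamma$ and $\Gamma_h$ in measure $O(h^{d-1})$. Hence
$$\int_\Gamma m^2d\sigma+\sum_eh_e^{d-1}m(x_e)^2\le Ch^{-1}\|y_1\|^2_{H^1(\Sigma_{5h})}\le C.$$
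Together with (4.5), this proves (4.2).

By (4.5), $w_0-y_1$ is $O(h^{3/2})$ in $L^2$ and $O(h^{1/2})$ in $H^1$. The multiplicative trace inequality and the bounds above show that $k=w-y_1$ satisfies
$$\|k\|_{H^1(\mathbb R^d)}\le Ch^{1/2},\qquad\|k\|_{L^2(\Gamma)}\le Ch. \tag{4.8}$$

*Step 3. Conclusion.* If $v\cdot\nu_h=0$ on $\Gamma_h$, its extension satisfies $\|v\cdot\nu\|_{L^2(\Gamma)}\le Ch\|v\|_{H^1}$, by (3.1) and (3.3). So (4.6) and (4.8) imply (4.3). To get (4.4), expand its left side around $(y_1,p)$. The constant term is (4.7). The linear term is $O(h)$ by (4.6) with $(v,q)=(k,0)$ and (4.8). The quadratic term is $O(h)$ by (4.8). □

We now introduce the corner flows. They are separated solutions of the classical type; cf. [19]. Fix an edge $e$ and let $\omega=\pi-\theta_e$. Take cylindrical coordinates $(r,\phi,s)$ around $e$, with no $s$ if $d=2$, in which the two faces bound the wedge $0<\phi<\omega$. Orient $n_e$ so that it is close to the ray $\phi=0$. Put
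$$\lambda=\pi/\omega,\qquad\beta=|\lambda-1|=|\theta_e|/\omega,\qquad\rho=(r/h_e)^\beta,\qquad\Lambda_e=1+|\log(r/h_e)|,$$
$$z_e=\rho\big[\lambda\cos(\lambda\phi)\,\mathbf e_r-(1+\beta)\sin(\lambda\phi)\,\mathbf e_\phi\big],\qquad p_e=\begin{cases}0,&\theta_e\ge0,\\-4\beta\rho\,r^{-1}\cos(\lambda\phi),&\theta_e<0.\end{cases}$$
Let $S_e=S(z_e,p_e)$, a $d\times d$ matrix.

**LEMMA 4.3.** *The field $z_e$ is solenoidal and tangent to both faces. For $0<r,t\le h_e$,*
$$|z_e|\le C,\qquad|z_e-n_e|\le Ch_e\Lambda_e,\qquad|\nabla z_e|+|p_e|\le C\beta\rho/r, \tag{4.9}$$
$$\int_0^t\!\!\int_0^\omega2|Dz_e|^2\,r\,d\phi\,dr=2|\theta_e|\lambda^2(t/h_e)^{2\beta}, \tag{4.10}$$
$$\int_0^\omega S_e\mathbf e_r\,r\,d\phi=\rho\,\big(2|\theta_e|n_e+O(\theta_e^2)\big). \tag{4.11}$$
*Moreover $\int S_e:\nabla\xi\,dx=0$ for every $H^1$ field $\xi$ in the wedge that has bounded support and is tangent to the faces.*

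*Proof.* If $\theta_e=0$, then $z_e=n_e$ and there is nothing to prove. Otherwise let $\epsilon=\operatorname{sign}\theta_e$, so that $\lambda=1+\epsilon\beta$, and let $A=\beta\lambda\rho/r$. Differentiation and the inequality $1-\rho\le\beta\log(h_e/r)$ give (4.9), and
$$(Dz_e)_{rr}=-(Dz_e)_{\phi\phi}=A\cos\lambda\phi,\qquad(Dz_e)_{r\phi}=-\epsilon A\sin\lambda\phi .$$
Thus $\operatorname{div}z_e=0$ and $2|Dz_e|^2=4A^2$, which gives (4.10). Write $p_e=cA\cos\lambda\phi$, with $c=0$ if $\epsilon=1$ and $c=-4/\lambda$ if $\epsilon=-1$. Then
$$\frac rA\operatorname{div}S_e=\big[(2-c)(\beta-1)-2\epsilon\lambda+4\big]\cos(\lambda\phi)\,\mathbf e_r+\big[(2+c)\lambda-2\epsilon(1+\beta)\big]\sin(\lambda\phi)\,\mathbf e_\phi=0.$$
The integral in (4.11) equals
$$\beta\lambda\rho\int_0^\omega\big[(2-c)\cos(\lambda\phi)\,\mathbf e_r-2\epsilon\sin(\lambda\phi)\,\mathbf e_\phi\big]d\phi=\beta\lambda\rho\Big[\frac\pi2(2-c+2\epsilon)n_e+O(\theta_e)\Big].$$
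For both signs $2-c+2\epsilon=4+O(\theta_e)$, which proves (4.11).

On the faces $\sin\lambda\phi=0$, so $z_e$ is tangential and the traction is normal. The last assertion follows by integration by parts if $\xi$ vanishes near the axis. A general $\xi$ is an $H^1$ limit of such fields: truncate its length, then multiply by logarithmic cutoffs in $r$. Both operations preserve tangency. Since $S_e$ is square integrable on bounded sets, we can pass to the limit. □

**LEMMA 4.4.** *Let $X_0=(w,p)$ be as in Lemma 4.2. There is $X_1=(Z,\Pi)\in H^1(\Omega_h)\times L^2(\Omega_h)$ such that $(w+Z)\cdot\nu_h=0$ on $\Gamma_h$ and*
$$\|\iota_hZ\|+|\mathcal A(X_0,X_1)|\le Ch, \tag{4.12}$$
$$\mathcal A(X_1,X_1)=2\int_{\Gamma_h}Q_hw\cdot w\,d\sigma_h+O(h), \tag{4.13}$$
$$\Big|\mathcal A(X_1,(v,q))-2\int_{\Gamma_h}Q_hw\cdot v\,d\sigma_h\Big|\le Ch^{1/2}\|(v,q)\|\quad\forall(v,q)\in\mathcal X_h. \tag{4.14}$$

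*Proof. Step 1. Construction.* Let $\delta_e=c_*h_e$ if $d=2$, and $\delta_e(s)=c_*\operatorname{dist}(s,\partial e)$ for $s\in e$ if $d=3$. By (A2) we can fix $c_*>0$ so small that the sets $\{s\in e,\ r<2\delta_e\}$ are disjoint and meet $\Gamma_h$ only in the two faces at $e$. Put
$$\eta_e=\min\{1,(2-2r/\delta_e)_+\}\ \text{ for }s\in e,\qquad\eta_e=0\ \text{ otherwise}.$$
We call $\{s\in e,\ r<\delta_e/2\}\cap\Omega_h$ the *core* of $e$.

For $x=x'-t\nu_T$, with $x'$ interior to $T$ and $t\ge0$, put $\chi_T(x)=(1-2t/\operatorname{dist}(x',\partial T))_+$. Put $\chi_T=0$ elsewhere in $\Omega_h$. Near $T$, the surface $\Gamma_h$ is a graph over the plane of $T$. Hence, where $\chi_T>0$, the point $x'$ is the unique point of $\Gamma_h$ nearest to $x$. The sets $\{\chi_T>0\}$ are therefore disjoint. For small $c_*$, such a set meets $\{\eta_e>0\}$ only if $e\subset T$. Define
$$Z=\sum_e\eta_e\big[(w\cdot n_e)(z_e-n_e)-(w\cdot\nu_e)\nu_e\big]-\Big(1-\sum_e\eta_e\Big)\sum_T\chi_T(w\cdot\nu_T)\nu_T,$$
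$$\Pi=\sum_e\eta_e(w\cdot n_e)p_e .$$
On $T$, the field $w+Z$ is a convex combination of $w-(w\cdot\nu_T)\nu_T$ and of fields equal to $(w\cdot n_e)z_e$ plus a vector parallel to $e$, with $e\subset T$. So it is tangent to $T$.

*Step 2. Size of the corrector.* Let $C_e=\{s\in e,\ r<h_e\}$. Since $w\cdot\nu=0$ at $x_e$, we have $|w\cdot\nu_e|+|w\cdot\nu_T|\le Ch_em_e$ on $C_e$, for $T\supset e$. Write
$$\nabla Z=\sum_e\eta_e(w\cdot n_e)\nabla z_e+R,\qquad\text{so that }\operatorname{div}Z=\operatorname{tr}R.$$
Associate at most two edges with a point $x$: the edge with $\eta_e(x)>0$ and, if $\chi_T(x)>0$, an edge of $T$ nearest to $x'$. In both cases $x\in C_e$, and the gradient of the corresponding cutoff is at most $C/r$. By (4.9), with sums over the associated edges,
$$|Z|\le C\sum m_eh_e\Lambda_e,\qquad|R|\le C\sum m_e\varpi_e,\qquad\varpi_e:=1+\frac{h_e\Lambda_e}r\,1_{\{r\ge\delta_e/2\}} .$$
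Powers of the logarithm are integrable at the ends of $e$, so
$$\int_{C_e}\Big(\varpi_e^2+\frac{h_e}r\Big)dx\le Ch_e^d+Ch_e^2\int_e\Big(1+\log\frac{h_e}{\delta_e}\Big)^3\le Ch_e^d. \tag{4.15}$$
Also $\sum_em_e^2h_e^d\le Ch$ by (4.2). It follows that $Z\in H^1(\Omega_h)$ and
$$\|\iota_hZ\|\le Ch,\qquad\|R\|^2_{L^2}\le Ch,\qquad\int_{\Omega_h}|\nabla w|(|\nabla Z|+|\Pi|)\,dx\le Ch. \tag{4.16}$$
Since $Z$ is supported in $\Sigma_{5h}$, (4.2) gives $|\int p\operatorname{div}Z|\le Ch$. This proves (4.12).

*Step 3. Energy.* Outside the cores, $|\nabla Z|+|\Pi|$ obeys the bound given for $|R|$. That region therefore contributes $O(h)$ to $\mathcal A(X_1,X_1)$, and so does the boundary term. Let $w_e=w(x_e)\cdot n_e$. In the core of $e$,
$$2|DZ|^2-2\Pi\operatorname{div}Z=\big(w_e^2+O(h_em_e^2)\big)\,2|Dz_e|^2+O\big(m_e^2(1+h_e/r)\big).$$
By (4.10), the integral of $2|Dz_e|^2$ over the core is
$$2|\theta_e|\lambda^2\int_e\Big(\frac{\delta_e}{2h_e}\Big)^{2\beta}=2|\theta_e||e|\,(1+O(h_e)).$$
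Since $|\theta_e||e|\le Ch_e^{d-1}$, we obtain $\mathcal A(X_1,X_1)=2\sum_e|\theta_e||e|w_e^2+O(h)$. By (3.4) and (4.2), this is (4.13).

*Step 4. Residual.* Let $(v,q)\in\mathcal X_h$ and extend $v$ to $\mathbb R^d$. By (4.9), $\|\eta_eS_e\|^2_{L^2}\le Ch_e^{d-1}$. Together with (4.16), this gives
$$\mathcal A(X_1,(v,q))=\sum_ew_e\int_{\Omega_h}\eta_eS_e:\nabla v\,dx+O(h^{1/2})\|(v,q)\|. \tag{4.17}$$
The field $\eta_ev$ belongs to $H^1$; for $d=3$ this follows from Hardy's inequality at the endpoints of $e$. By Lemma 4.3,
$$\int\eta_eS_e:\nabla v\,dx=-\int S_e\nabla\eta_e\cdot v\,dx .$$
The density $S_e\nabla\eta_e$ is supported in $\delta_e/2\le r\le\delta_e$ and is bounded by $Ch_er^{-2}$. Hence
$$\|S_e\nabla\eta_e\|_{L^{6/5}}\le Ch_e^{5d/6-1}. \tag{4.18}$$
Its part containing $\partial_s\eta_e$ has integral zero, because $S_e$ does not depend on $s$. For the radial part, (4.11) and $\rho=1+O(h_e\Lambda_e)$ give
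$$-\int S_e\nabla\eta_e\,dx=2|\theta_e||e|\,n_e+O(h_e^d). \tag{4.19}$$

Let $O_e$ be the $c_*h_e$-neighborhood of the two faces at $e$. For small $c_*$ these sets have bounded overlap. Each is the union of two convex sets of diameter $O(h_e)$ sharing a ball of radius $c_*h_e$. Denote by $v_e$ and $v_T$ the means of $v$ on $O_e$ and $T$. The scaled Sobolev–Poincaré and trace inequalities give
$$\|v-v_e\|_{L^6(O_e)}\le Ch_e^{1-d/3}\|\nabla v\|_{L^2(O_e)},\qquad|v_T-v_e|\le Ch_e^{1-d/2}\|\nabla v\|_{L^2(O_e)}\quad(T\supset e).$$
Combining these with (4.18) and (4.19), for $e=T\cap T'$ we find
$$\Big|\int\eta_eS_e:\nabla v\,dx-|\theta_e||e|\,n_e\cdot(v_T+v_{T'})\Big|\le Ch_e^{d/2}\|v\|_{H^1(O_e)} .$$
Multiply by $w_e$ and sum. By the Cauchy–Schwarz inequality, the errors add up to $O(h^{1/2})\|v\|_{H^1}$. The main terms add up to $2\int_{\Gamma_h}Q_hw\cdot v+O(h)\|v\|_{L^2(\Gamma_h)}$. Now (4.14) follows from (4.17). □

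*Proof of Theorem 4.1.* By the uniform Korn and inf-sup inequalities and Brezzi's theorem [5], $\mathcal A$ defines an isomorphism from $\mathcal X_h$ to its dual, with uniformly bounded inverse. Let $X_h=(y_h,p_h)\in\mathcal X_h$ solve $\mathcal A(X_h,(v,q))=(F,\iota_hv)$ for all $(v,q)\in\mathcal X_h$. Then $G_hF=\iota_hy_h$.

Let $X=X_0+X_1$. Its velocity is tangential, so subtracting the mean of its pressure changes none of the expressions below. We may thus assume $X\in\mathcal X_h$. Adding (4.3) and (4.14) gives $\|X-X_h\|\le Ch^{1/2}$. Since $\mathcal A$ is symmetric,
$$(G_hF,F)=2(F,\iota_h(w+Z))-\mathcal A(X,X)+\mathcal A(X-X_h,X-X_h).$$
The last term is $O(h)$. By (4.12), (4.13) and (4.4),
$$(G_hF,F)=2(F,\iota_hw)-\mathcal B(X_0,X_0)+O(h)=(G_{Q_h}F,F)+O(h),$$
uniformly for $\|F\|=1$. Both operators are self-adjoint, so (4.1) follows. □

We can now describe the limits of the optimal controls.

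**THEOREM 4.5.** *Assume* (A1), *and in (i) and (ii) also* (A2).

*(i) Every sequence $h\to0$ has a subsequence along which $Q_h$ converges weakly\* to some $Q\in\mathcal Q$. Along it, $\bar u_h\circ g_h^{-1}\to\bar u_Q$ in $L^2(\Gamma)$.*

*(ii) If $W\bar u\not\equiv0$, then $\liminf_{h\to0}\|\bar u_h\circ g_h^{-1}-\bar u\|_{L^2(\Gamma)}>0$.*

*(iii) Let $d=3$ and let the Gauss curvature be nonzero almost everywhere. For every $Q\in\mathcal Q$ there are inscribed polyhedra with $h\to0$ and $\bar u_h\circ g_h^{-1}\to\bar u_Q$ in $L^2(\Gamma)$. Here $c_0$ may vary along the sequence. If $\bar u\ne0$, infinitely many different limits occur.*

*Proof.* Assertion (i) follows from (2.4), (3.2), (2.7), Lemma 3.1 and Theorems 3.2 and 4.1.

If $\bar u_Q=\bar u_{Q'}$, testing (2.5) with the common state gives
$$\int_\Gamma(Q-Q')\bar u_Q\cdot\bar u_Q\,d\sigma=0. \tag{4.20}$$
Suppose the lower limit in (ii) is zero. Then (i) gives $\bar u_Q=\bar u$ for some $Q\in\mathcal Q$, so $Q\bar u\cdot\bar u=0$ almost everywhere. The matrices $Q\pm W$ are nonnegative with sum $2Q$. Both therefore annihilate $\bar u$, and $W\bar u=0$.

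For (iii), use Theorem 3.3, (2.7) and (i), and take a diagonal sequence. By (2.5), $\bar u_Q=0$ if and only if $y^*$ is $L^2(\Omega)$-orthogonal to $\mathcal S$, a condition independent of $Q$. If $\bar u\ne0$, (4.20) shows that the tensors $Q+t(I-\nu\otimes\nu)$, $t\ge0$, give pairwise different controls. □

## 5. Error Estimates.

The tensor (3.4) is computed from the polyhedron alone, so it can be removed from the cost. Let $J_h$ be the cost of (P$_h$), and consider

$$(\mathrm P_h^c)\left\{\begin{array}{l}\min\ J_h(u)-N\displaystyle\int_{\Gamma_h}Q_hu\cdot u\,d\sigma_h\\[2mm]\text{subject to } u\in H^{1/2}(\Gamma_h),\quad u\cdot\nu_h=0\ \text{ on }\Gamma_h.\end{array}\right.$$

**THEOREM 5.1.** *Assume* (A1) *and* (A2), *and let $h$ be small.*

*(i) For every friction tensor $Q$, with $C$ depending on a bound for $\|Q\|_{L^\infty}$,*
$$\|\bar u_h\circ g_h^{-1}-\bar u_Q\|_{L^2(\Gamma)}+\|\bar y_h-\bar y_Q\|_{L^2(\Omega\cap\Omega_h)}\le C\big(h+\|Q_h-Q\|_*\big). \tag{5.1}$$
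*The right side is $O(h)$ for $Q=Q_h$, for $Q=|\kappa|\,\tau\otimes\tau$ when $d=2$, and for the tensor (3.5) on a three-direction family.*

*(ii) Problem $(\mathrm P_h^c)$ has a unique solution $\bar u_h^c$, with state $\bar y_h^c$, and*
$$\|\bar u_h^c\circ g_h^{-1}-\bar u\|_{L^2(\Gamma)}+\|\bar y_h^c-\bar y\|_{L^2(\Omega\cap\Omega_h)}\le Ch. \tag{5.2}$$

*Proof.* By Theorem 4.1, Lemma 3.1 and (2.7), the arguments of $\mathcal F$ in (2.4) and (3.2) differ by at most $C(h+\|Q_h-Q\|_*)$. This gives (5.1). The special cases follow from Theorems 3.2 and 3.3.

For (ii), define self-adjoint operators on $H$ by
$$L(f,\gamma)=(0,(2Q_h)^{1/2}\gamma),\qquad L_h(f,\gamma)=(0,(2j_hQ_h)^{1/2}\gamma).$$
They are uniformly bounded and $\|L-L_h\|\le Ch^2$. The forms of (P) and $(\mathrm P_h^c)$ are
$$a_0(v,v)=a_{Q_h}(v,v)-\|L\iota v\|^2,\qquad a_h^c(v,v)=a_h(v,v)-\|L_h\iota_hv\|^2 .$$
Since $\alpha>0$ and $Q_h$ is bounded, $a_0\ge c\,a_{Q_h}$ with $c>0$ independent of $h$. Also $G_{Q_h}=\iota\iota^*$ when $V$ carries the scalar product $a_{Q_h}$. Hence
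$$\|LG_{Q_h}L\|=\sup_{v\in V\setminus\{0\}}\frac{\|L\iota v\|^2}{a_{Q_h}(v,v)}\le1-c.$$
By (4.1), $\|L_hG_hL_h\|\le1-c/2$ for small $h$. The same identity on $V_h$ then shows that $a_h^c\ge\frac c2a_h$.

The proof of Theorem 2.1 now applies to $(\mathrm P_h^c)$. It gives existence, uniqueness and $\iota_h\bar y_h^c=\mathcal F(G_h^c-G_h^D)$, where $G_h^c$ is the solution operator of $a_h^c$. From $G_h^c=G_h+G_hL_h^2G_h^c$ we obtain
$$G_h^c=G_h+G_hL_h(I-L_hG_hL_h)^{-1}L_hG_h .$$
The same formula, with $G_{Q_h}$ and $L$ on the right, gives $G_0$. Thus $\|G_h^c-G_0\|\le Ch$ by (4.1), and (5.2) follows from Lemma 3.1 and Theorem 2.1. □

Our last result shows that, on quasi-uniform meshes, the order $h$ cannot be improved unless $W$ annihilates the limit control.

**THEOREM 5.2.** *Assume* (A1), (A2) *and $h_T\ge c_0h$ for all faces. There is $c>0$ such that, for every tangential $u\in L^2(\Gamma)$ and all $u_h\in L^2(\Gamma_h)$ tangent to $\Gamma_h$,*
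$$\liminf_{h\to0}h^{-1}\|u_h\circ g_h^{-1}-u\|_{L^2(\Gamma)}\ge c\|Wu\|_{L^2(\Gamma)} .$$

*Proof.* On $\Gamma_h$ we have $|u\circ g_h-u_h|\ge|\ell_hu|$, where $\ell_hu=(u\circ g_h)\cdot(\nu-\nu_h)$. Suppose first that $u$ is Lipschitz, and let $x_T$ be a vertex of $T$. On $T$,
$$\ell_hu(x)=\ell_hu(x_T)+(Wu)(x_T)\cdot(x-x_T)+O(h^2).$$
The vector $(Wu)(x_T)$ is parallel to $T$ up to $O(h)$, and $T$ has inradius at least $c_0^2h$. Hence
$$\int_T|\ell_hu|^2d\sigma_h\ge c\,h^2|T|\,|(Wu)(x_T)|^2-C_uh^3|T| .$$
Summation gives $\liminf h^{-1}\|\ell_hu\|_{L^2(\Gamma_h)}\ge c\|Wu\|_{L^2(\Gamma)}$. By (3.1) the operators $h^{-1}\ell_h$ are uniformly bounded from $L^2(\Gamma)$ to $L^2(\Gamma_h)$. The inequality therefore extends to every $u$ by density. □
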